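# A Square-Root Law for Lossless Mask Compression in Federated Learning with Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradients are sparsified to $k$ of $d$ coordinates and the values are sent in a few bits, the mask becomes the expensive part of a message. Federated learning (FL) systems spend about $\log(d/k)$ bits per index and treat this cost as incompressible. We ask how many bits are needed once error feedback is taken into account. We study top-$k$ masks chosen by one client, or by a fixed number of clients in rotation. We assume smooth objectives with bounded gradients, a vanishing step size, and $k$ at least logarithmic in $d$.

Suppose a constant fraction of the choosing client's gradient entries keeps a constant signal-to-noise ratio. Then $\frac12\log(d/k)+O(1)$ bits per index suffice, without loss or delay, for any unbiased noise of bounded variance. For independent Gaussian noise we prove a matching lower bound, extend both bounds to every signal-to-noise ratio, and give an explicit code within a logarithmic number of bits per round of the best possible. These results assume unquantized values. With one choosing client and light-tailed noise, the upper bound also holds with the quantizer of Hybrid Gradient Compression.

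## 1 Introduction

Clients in federated learning [McMahan *et al.*, 2017] exchange model-sized updates over slow links. A standard remedy is to send the $k$ largest of the $d$ entries and keep the others in an error buffer [Lin *et al.*, 2018; Stich *et al.*, 2018]. The receiver must then be told which entries were sent.

Hybrid Gradient Compression (HGC) [Hu *et al.*, 2024] shows how large this cost is. It quantizes each selected value to one bit and compresses that bit further by temporal prediction, while each Golomb-coded index still takes more than ten bits. Its authors regard the indices as "typically incompressible", and reduce their cost by making all clients share one client's mask. Temporal redundancy is thus exploited only in the cheapest part of the message. This raises a question: **does the mask itself have temporal redundancy, and how much?**

There is reason to expect none. A single mask can be uniformly distributed, and consecutive masks can be almost disjoint. However, error feedback makes each coordinate behave like a noisy clock. With $R=d/k$, a coordinate with a persistent gradient returns after about $R$ rounds, give or take $\sqrt R$. The difficulty is that top-$k$ has no fixed threshold. The threshold depends on all coordinates and may drift or oscillate, so it can amplify or erase timing noise. Our analysis makes no assumption that it settles.

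Our contributions are as follows. Throughout, gradient entries are bounded by $M$, the noise level is $\sigma$, objectives are smooth, the step size vanishes, and $k$ is at least logarithmic in the parameters. Values are unquantized unless stated otherwise.

- For a fixed number of choosing clients with persistent local gradients, we show that
$$\log\bigl(1+\min\{R,\ \sigma\sqrt R/M\}\bigr)+O(1)$$
bits per index suffice under any unbiased bounded-variance noise. At a fixed signal-to-noise ratio, this asymptotically halves the cost of Golomb coding without changing any iterate.
- Under independent Gaussian noise we prove a matching lower bound. It holds even if the decoder knows the objectives and every gradient entry transmitted so far.
- Under the same noise we give an explicit code, built from scalar filters, that is optimal up to a logarithmic number of bits per *round*. It does not know the objectives.
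- For one choosing client with a constant gradient of equal magnitudes and Gaussian noise, we find the exact additive constant as $R$ and $k/\log d$ grow.

Section 2 formalizes the problem and reviews earlier work. Section 3 describes the codes, Section 4 states the guarantees, and Section 5 concludes. All proofs are in the Appendix. We report no experiments.

## 2 Backgrounds

There are $N$ clients with objectives $f_i$. Clients $1,\dots,n$ take turns as the *leader*, and $i_t$ denotes the leader of round $t$. The case $n=1$ is a fixed leader. Client $i$ computes $g_i^t=\mu_i^t+\xi_i^t$, where $\mu_i^t=\nabla f_i(w^t)$ and $\xi_i^t$ is noise. Starting from $m_i^0=0$, round $t=1,\dots,T$ performs

$$
\begin{aligned}
x_i^t&=m_i^{t-1}+g_i^t, & S_t&=\text{indices of the $k$ largest entries of }|x_{i_t}^t|,\\
m_i^t&=x_i^t\text{ with }S_t\text{ set to zero}, & w^{t+1}&=w^t-\frac{\eta}{N}\sum_i(x_i^t-m_i^t).
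\end{aligned}\tag{1}
$$

The *threshold* $\theta_t$ is the $k$-th largest entry of $|x_{i_t}^t|$. A *transmission* is a pair $(t,j)$ with $j\in S_t$. Let $s$ be the round of the previous transmission of $j$, or $0$ if there is none. The *cycle* of the transmission consists of rounds $s+1,\dots,t$, and its *age* is $a=t-s$. We assume $k<d$, and logarithms are binary.

The *visible history* $\mathcal V_t$ contains $S_1,\dots,S_t$ and all individual entries $g_{ij}^u$ in completed cycles. It determines $w^{t+1}$.

A *mask code* broadcasts in round $t$ a binary message $U_t$, which may be any function of the gradients so far. Given $\mathcal V_{t-1}$ and the earlier messages, the admissible messages form a prefix-free set, and $U_t$ must decode to $S_t$. The *cost* of the code is $\mathbb E\sum_t|U_t|/(kT)$ bits per index. We write $H_T$ for the infimum over all codes, including those tailored to the objectives.

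**Sparsification.** Sharing a rotating leader's mask was proposed in ScaleCom [Chen *et al.*, 2020]. Time-correlated sparsification [Ozfatura *et al.*, 2021] and ARC-Top-$K$ [Chen *et al.*, 2025] avoid index traffic by selecting different coordinates, which changes the training run.

**Encoding.** Lossless index coders, such as the Golomb coders of STC [Sattler *et al.*, 2020] and HGC, aim at $\frac1k\log\binom dk\approx\log(eR)$ bits per index. We know of no earlier guarantee with a smaller leading term for the masks of (1).

**Prediction.** Yue *et al.* [2022] and HGC predict values. The closest work is that of Adikari and Draper [2021]. Their Est-$K$ method extrapolates unsent coordinates under top-$k$ with error feedback. It changes the vector being sparsified so that a smaller $k$ suffices, and it codes the indices conventionally.

**Threshold crossings.** The square-root spread of the passage time of one drifting walk over a *fixed* threshold is classical [Gerstein and Mandelbrot, 1964]. So are entropy formulas based on hazard rates [McFadden, 1965], mixture codes, and the gambling interpretation of Kraft's inequality [Cover and Thomas, 2006]. We build on these ideas to treat $d$ walks coupled by top-$k$ selection and by training.

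## 3 Temporal Mask Compression

Both of our codes split time into blocks of $B$ rounds and use the grid $\Gamma=\{pM/B:p\in\mathbb Z,\ |p|\le B\}$. Let $\hat\mu_{ij}^t$ be the value of $\mu_{ij}$ in the first round of the block containing $t$, rounded to $\Gamma$. Define

$$D=1+\min\{R,\ \sigma\sqrt R/M\}.$$

### 3.1 Backward Code

Predicting the next transmission of a coordinate requires future thresholds. The *previous* transmission is easier to locate, since the age is close to the current threshold divided by the gradient magnitude. We therefore first describe the whole run backward in time, in three parts.

1. Write $\hat\mu$ for each block, and the last transmission time of each coordinate.
2. Write $\hat\theta_t=M\lfloor\min\{\theta_t/M,R^3\}\rfloor$ for each round, using $O(\log 2R)$ bits each.
3. For each coordinate, write the ages of its transmissions from last to first. Let $\hat a$ be the integer nearest to $\hat\theta_t/|\hat\mu_{i_tj}^t|$, or $0$ if the denominator vanishes. Write a flag and an integer $r$, which is whichever of $a$ and $a-\hat a$ is smaller in absolute value.

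We write $r$ as a sign, a remainder modulo $\lceil D\rceil$, and an Elias code [Elias, 1975] for the quotient. This takes

$$\log D+2\log(1+|r|/D)+O(1)\tag{2}$$

bits.

This description can be turned into a code without delay. By Kraft's inequality, some probability distribution $P^*$ gives each mask sequence probability at least $2^{-b}$, where $b$ is the length of its shortest description. In round $t$, the leader sends $S_t$ with the Shannon code for $P^*(\cdot\mid S_1,\dots,S_{t-1})$. The total length is at most $b+T$. We call this the *backward code*. When $\sigma\sqrt R/M>R$, or when $R$ is below the constant fixed in Appendix A, it simply enumerates the $k$-subsets.

### 3.2 Hazard Code

The conditionals of $P^*$ may be hard to compute. For Gaussian noise we use a code that factorizes over coordinates.

**Separator.** The leader first sends a number $\tau_t=\sigma p/2^q$ strictly between its $k$-th and $(k+1)$-th largest magnitudes. It takes the smallest possible integer $q\ge0$, and then the smallest integer $p\ge1$. Elias codes for $q+1$ and $p$ take $\ell_t$ bits in total.

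**Filters.** Fix the masks, the separators, and an array of means $\nu$. For a leader $i$ and a coordinate $j$, consider an auxiliary walk $Y$ with independent $\mathcal N(\nu_{ij}^u,\sigma^2)$ increments. It starts at zero and is reset after every round $u$ with $j\in S_u$. Define

$$Q_{ij}^t(\nu)=\mathbb P\bigl(\,|Y_u|>\tau_u\iff j\in S_u,\ \text{ for all }u\le t\text{ with }i_u=i\,\bigr),$$

and $Q^t(\nu)=\prod_{i\le n,\,j}Q_{ij}^t(\nu)$. Let $\bar Q_{ij}^t$ be the average of $Q_{ij}^t(\nu)$ over all blockwise constant paths with values in $\Gamma$.

**Encoding.** The leader $i=i_t$ arithmetic-codes the $d$ membership bits as if they were independent. Each value of bit $j$ receives the corresponding probability $\bar Q_{ij}^t/\bar Q_{ij}^{t-1}$. The total length is at most

$$-\sum_{i,j}\log\bar Q_{ij}^T+\sum_t(\ell_t+2).\tag{3}$$

## 4 Analysis

In Theorems 1–3, all problem parameters are fixed, $B$ is a sufficiently large constant, and $T$ is sufficiently large. Constants in $O(\cdot)$ are absolute.

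### 4.1 Achievable Index Cost

**Assumption 1** (Smoothness and step size). *Each $\nabla f_i$ is Lipschitz, $\|\nabla f_i\|_\infty\le M$, and $\eta=\eta(T)\to0$.*

**Assumption 2** (Noise). *Given the past, each $\xi_{ij}^t$ has mean zero and variance at most $\sigma^2$.*

**Assumption 3** (Persistent local gradients). *For some $\alpha\in(0,1]$, in all but an expected $o(T)$ rounds, each client $i\le n$ has at least $\alpha d$ coordinates with $|\mu_{ij}^t|\ge\alpha M$.*

**Theorem 1** (Upper bound). *Under Assumptions 1–3, if $k\ge\log R$, the backward code costs at most*
$$\log D+O(\log(2n/\alpha)).$$

**Remark.** Assumption 1 covers the step size $c/\sqrt T$ in the analysis of HGC. Assumption 2 permits arbitrary dependence across coordinates and clients. Assumption 3 models non-i.i.d. data, where local gradients do not vanish at the global optimum. For example, it holds with $\alpha=1/3$ when $f_i(w)=f(w)+\langle b_i,w\rangle$, $\|\nabla f\|_\infty\le M/3$ and $|b_{ij}|=2M/3$.

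HGC also quantizes. It splits the selected values into bins of equal sign, sends the bin means, and leaves the differences in the buffer.

**Proposition 1** (Quantized values). *Theorem 1 also holds with this quantizer, for any number of bins, provided $n=1$ and $\mathbb E\|\xi_1^t\|_\infty\le\sigma\sqrt R$.*

Gaussian noise meets the last condition when $R\ge2\ln(2d)$.

### 4.2 Optimality

We say the noise is *Gaussian* if all $\xi_{ij}^t$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Put $\Lambda=\log\bigl(2dn(1+M/\sigma)\bigr)$.

**Theorem 2** (Optimality on each instance). *Under Assumption 1 and Gaussian noise, the hazard code costs at most $H_T+O(\Lambda/k)$.*

**Theorem 3** (Lower bound). *Under Assumptions 1 and 3 and Gaussian noise, if $k\ge\Lambda$, then*
$$H_T\ge\log D-O(\log(2n/\alpha)).$$
*If $M\sqrt R\le\sigma$, this holds with $\alpha=1$ and without Assumption 3.*

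**Remark.** Table 1 summarizes the resulting law. Indices are incompressible, up to a constant, when the gradient accumulated over $R$ rounds stays below the accumulated noise. Beyond that point, each doubling of the signal-to-noise ratio saves one bit per index in the leading term.

| Signal-to-noise ratio | Golomb coding | Optimal cost |
|---|---|---|
| $M/\sigma\le R^{-1/2}$ | $\log R$ | $\log R$ |
| $R^{-1/2}\le M/\sigma\le R^{1/2}$ | $\log R$ | $\frac12\log R-\log(M/\sigma)$ |
| $M/\sigma\ge R^{1/2}$ | $\log R$ | $0$ |

Table 1: Bits per index under the hypotheses of Theorem 3, up to $O(\log(2n/\alpha))$.

### 4.3 Exact Cost and Overheads

**Theorem 4** (Exact constant). *Under Assumption 1 and Gaussian noise, let $n=1$ and let the leader's gradient be a constant vector with entries $\pm M$. Fix $M/\sigma$, and let $R\to\infty$ and $k/\log d\to\infty$. Then both $\liminf_TH_T$ and $\limsup_TH_T$ equal*
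$$\frac12\log\frac{2\pi e\,\sigma^2R}{M^2}+o(1).$$

**Remark.** In this setting each single mask is exactly uniform, by symmetry. Without error feedback the masks would also be independent, so error feedback creates the entire saving. At HGC's sparsity $R=1000$ and with $M=\sigma$, the displayed leading terms give $7.03$ bits, against $\log(eR)=11.41$.

Neither code uses the transmitted values, so these can remain under secure aggregation. The same message serves the uplink and the downlink. The hazard code discloses one extra scalar per round. It runs $nd$ separate filters, each tracking one scalar walk and its mean in $\Gamma$. We treat their Gaussian integrals as exact.

## 5 Conclusion

Under the stated assumptions, error feedback makes asymptotically half of the index bits of a top-$k$ mask redundant at any fixed signal-to-noise ratio. Under Gaussian noise no lossless code removes more. The guarantees are asymptotic in the number of rounds. They do not cover momentum, multiple local steps, or quantization with rotating leaders.

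## References

[Adikari and Draper, 2021] T. B. Adikari and S. C. Draper. Compressing gradients by exploiting temporal correlation in momentum-SGD. *IEEE JSAIT*, 2(3), 2021.

[Chen *et al.*, 2020] C.-Y. Chen et al. ScaleCom: Scalable sparsified gradient compression for communication-efficient distributed training. *NeurIPS*, 2020.

[Chen *et al.*, 2025] C. Chen et al. An all-reduce compatible Top-K compressor for communication-efficient distributed learning. *arXiv:2510.26709*, 2025.

[Cover and Thomas, 2006] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[Elias, 1975] P. Elias. Universal codeword sets and representations of the integers. *IEEE Trans. Inf. Theory*, 21(2), 1975.

[Gerstein and Mandelbrot, 1964] G. L. Gerstein and B. Mandelbrot. Random walk models for the spike activity of a single neuron. *Biophysical Journal*, 4, 1964.

[Hu *et al.*, 2024] S. Hu, L. Jiang, and B. He. Practical hybrid gradient compression for federated learning systems. *IJCAI*, 2024.

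[Lin *et al.*, 2018] Y. Lin et al. Deep gradient compression: Reducing the communication bandwidth for distributed training. *ICLR*, 2018.

[McFadden, 1965] J. A. McFadden. The entropy of a point process. *J. SIAM*, 13(4), 1965.

[McMahan *et al.*, 2017] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[Ozfatura *et al.*, 2021] E. Ozfatura, K. Ozfatura, and D. Gündüz. Time-correlated sparsification for communication-efficient federated learning. *ISIT*, 2021.

[Sattler *et al.*, 2020] F. Sattler et al. Robust and communication-efficient federated learning from non-i.i.d. data. *IEEE TNNLS*, 31(9), 2020.

[Stich *et al.*, 2018] S. U. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

[Yue *et al.*, 2022] K. Yue et al. Communication-efficient federated learning via predictive coding. *IEEE JSTSP*, 16(3), 2022.

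## Appendix A: Basic Estimates

Run the algorithm and draw one of its $kT$ transmissions uniformly. We write $\langle\cdot\rangle$ and $\Pr$ for expectation and probability in this experiment. The round $t$ is uniform and independent of the run. Define the noise and overshoot of the transmission, and two scales, by

$$z=\sum_{u=s+1}^t\xi_{i_tj}^u,\qquad \gamma=|x_{i_tj}^t|-\theta_t,\qquad \Delta=M+\sigma\sqrt R,\qquad \Theta=MR+\sigma\sqrt R.$$

Except in Appendix D, $o(1)$ denotes a term that vanishes as $T\to\infty$ and then $B\to\infty$, and $o(T)=T\cdot o(1)$. The letter $C$ denotes quantities bounded by fixed polynomials in $n/\alpha$. Enumeration costs at most $\log(eR)+1$ bits per index, and costs are nonnegative. We may therefore assume $R\ge16n/\alpha$ in Theorems 1 and 3 and Proposition 1.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(a) $\langle a\rangle\le R$, $\ \langle z^2\rangle\le n\sigma^2R$, $\ \langle\theta_t\rangle\le\sqrt n\,\Theta$, and $\langle\gamma\rangle\le n\Delta$.*

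*(b) $\langle z^2\mathbf 1\{a\le\varepsilon R\}\rangle\le n\sigma^2\varepsilon R+o(1)$.*

*(c) $\mathbb E\sum_t\|\mu^{t+1}-\mu^t\|_1=o(T)$ and $\mathbb E\sum_t\|\mu^t-\hat\mu^t\|_1=o(T)$.*

*Proof.* (a) The ages of one coordinate sum to at most $T$, which bounds $\langle a\rangle$.

For each $(i,j)$, the noise accumulated since the last transmission gains at most $\sigma^2$ in second moment per round. The squares removed at transmissions therefore have expected sum at most $\sigma^2T$. Summing over $nd$ pairs bounds $\langle z^2\rangle$. The inequality $\theta_t\le Ma+|z|$ then bounds $\langle\theta_t\rangle$.

Set $\theta_u=0$ and $g^u=0$ for $u\le0$. The leader's buffer was bounded by $\theta_{t-n}$ after its previous turn, so

$$\gamma\le\theta_{t-n}-\theta_t+\sum_{u=t-n+1}^t|g_{i_tj}^u|.\tag{4}$$

The threshold differences sum to a nonpositive number. Also $\mathbb E\sum_{j\in S_t}|\xi_{ij}^u|\le\sqrt k\,\mathbb E\|\xi_i^u\|_2\le k\sigma\sqrt R$. This bounds $\langle\gamma\rangle$.

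(b) Repeat the second-moment argument, accumulating noise only during the first $\lfloor\varepsilon R\rfloor$ rounds of each cycle. These rounds are predictable, and at most $kT+d$ cycles are started.

(c) Each gradient entry is applied at most once, so $\mathbb E\sum_t\|w^{t+1}-w^t\|_1\le\eta Td(M+\sigma)=o(T)$. Lipschitz continuity gives the first claim. The second sum is at most $B$ times the first, plus $TNdM/B$. ∎

**Lemma 2** (Small thresholds and ages are rare). *Suppose Assumptions 1–3 hold and $R\ge16n/\alpha$.*

*(a) Uniformly in $y\ge0$, $\ \Pr(\theta_t\le y)\le C(y+\Delta)/(MR)+o(1)$.*

*(b) For Gaussian noise and $1/R\le\varepsilon\le1$, $\ \Pr(a\le\varepsilon R)\le C\varepsilon^{1/6}+o(1)$. This part does not need Assumption 3 if $M\sqrt R\le\sigma$.*

*Proof.* (a) Cut time into windows of $A=\lfloor\alpha R/2\rfloor$ rounds. Fix a client $i\le n$ and a window whose first round $t_0$ satisfies the condition in Assumption 3. Let $G_j$ be the largest absolute partial sum of $g_{ij}^u-\mu_{ij}^{t_0}$ over the window.

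At least $\alpha d/2$ coordinates with $|\mu_{ij}^{t_0}|\ge\alpha M$ are not transmitted in the window. One of them satisfies $G_j\le\bar G:=\frac2{\alpha d}\sum_{j'}G_{j'}$. If $i$ leads the $r$-th round of the window, the threshold in that round is at least
$$|m_{ij}^{t_0-1}+r\mu_{ij}^{t_0}|-\bar G.$$
Hence at most $1+2(y+\bar G)/(\alpha M)$ such rounds have threshold at most $y$.

By Doob's inequality and Lemma 1(c), the average of $\mathbb E\bar G$ over windows is at most $4\sigma\sqrt A/\alpha+o(1)$. Sum over $i$ and divide by $A$. The omitted windows have weight $o(1)$.

(b) Put $A=\lfloor R/2\rfloor$ and let $t\ge A$. At least $d/2$ coordinates are absent from $S_{t-A+1},\dots,S_t$. For each of them,
$$\Bigl|m_{i_tj}^{t-A}+\sum_{u=t-A+1}^tg_{i_tj}^u\Bigr|\le\theta_t.$$
Freeze the means in this sum at round $t-A+1$. For fixed $y>0$, Lemma 1(c) shows that this changes every sum by at most $y$, except with probability $o(1)$. Given the first $t-A$ rounds, each frozen sum is Gaussian with variance $\sigma^2A$. Markov's inequality for the number of frozen sums in $[-2y,2y]$ gives

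$$\Pr(\theta_t\le y)\le Cy/(\sigma\sqrt R)+o(1).\tag{5}$$

Let $\delta=\varepsilon^{1/3}$, $y=\delta\Theta$ and $\lambda=M\sqrt R/\sigma$. If $\lambda\le\delta^{-1/2}$, the main term in (5) is $C\delta(1+\lambda)$. Otherwise, the main term in (a) is at most $C(2\delta+1/R+1/\lambda)$. In both cases $\Pr(\theta_t\le\delta\Theta)\le C\sqrt\delta+o(1)$.

By Lemma 1(b) and $\theta_t\le Ma+|z|$, we also have $\langle\theta_t\mathbf 1\{a\le\varepsilon R\}\rangle\le C\sqrt\varepsilon\,\Theta+o(1)$. Therefore $\Pr(a\le\varepsilon R)\le C\sqrt\delta+C\sqrt\varepsilon/\delta+o(1)$, as claimed. ∎

## Appendix B: Upper Bounds

### B.1 Proof of Theorem 1

If $\sigma\sqrt R/M>R$, enumeration suffices. Otherwise $D=\Delta/M$ and $\Theta\le2MR$. Part 1 of the description costs $o(1)$ per index. Part 2 and the removal of delay cost $O(1)$. By (2), it remains to bound $\langle\log(1+|r|/D)\rangle$.

Call a transmission *exceptional* if its cycle meets two blocks or if $\theta_t>MR^3$. At most $d$ cycles cross each block boundary, and $\langle\theta_t\rangle\le MR^2$. So exceptional transmissions have probability at most $1/R+o(1)$. Since $|r|\le a$ and $\log(1+a)=O(\sqrt a)$, the Cauchy–Schwarz inequality bounds their contribution by $O(1)$.

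For any other transmission, put $\hat\mu=|\hat\mu_{i_tj}^t|$ and

$$\chi=M+\gamma+|z|+\sum_{u=s+1}^t|\mu_{i_tj}^u-\hat\mu_{i_tj}^u|.$$

Both $\theta_t$ and $\hat\theta_t$ are within $\chi$ of $a\hat\mu$. If $\theta_t>2\chi$, then $a\hat\mu\ge\theta_t/2$, and so $|a-\hat\theta_t/\hat\mu|\le2a\chi/\theta_t$. Otherwise we use $|r|\le a$. In both cases,

$$|r|\le1+a\,\frac{2\chi+\Delta}{\theta_t+\Delta}.\tag{6}$$

Dividing by $D=\Delta/M$ gives

$$\log\Bigl(1+\frac{|r|}D\Bigr)\le1+\log\Bigl(1+\frac aR\Bigr)+\log\Bigl(1+\frac{2\chi}\Delta\Bigr)+\log_+\frac{MR}{\theta_t+\Delta}.\tag{7}$$

Lemma 1 gives $\langle a\rangle\le R$ and $\langle\chi\rangle\le C\Delta+o(1)$, so Jensen's inequality handles the first two logarithms. The variable $MR/(\theta_t+\Delta)$ is at most $R$. By Lemma 2(a), it exceeds $y$ with probability at most $C/y+o(1)$. Each term in (7) therefore has mean $O(\log(2n/\alpha))$. ∎

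The same estimates show that $\log(1+|r|/D)$ has second moment $O(\log^2(2n/\alpha))$. We use this in Appendix D.

### B.2 Proof of Proposition 1

*Slow variation.* We first recover Lemma 1(c). Let $q=1/(4k)$, and let $|x|_{(l)}$ be the $l$-th largest magnitude of $x$. Consider the norm

$$\Phi(x)=\sum_lq^l|x|_{(l)}=\int_0^\infty\sum_{l\le J(y)}q^l\,dy,\qquad J(y)=\#\{j:|x_j|>y\}.$$

Let $X>0$ be a client's largest magnitude on the mask. Subtracting the bin means leaves magnitudes at most $y_0=(1-1/k)X$ on the mask. On $(y_0,X)$ the integrand falls by at least $q^{J(y_0)}$. Below $y_0$ it rises by at most $2q^{J(y_0)+1}$, and above $X$ it is unchanged. Thus $\Phi$ falls by at least $q^dX/(2k)$.

Adding a gradient $g$ raises $\Phi$ by at most $\|g\|_1$, and the transmitted vector has $\ell_1$ norm at most $kX$. So the iterates have expected path length at most $\eta T$ times a constant independent of $T$, and Lemma 1(c) follows. The proofs of Lemma 2(a) and of the bounds on $\langle a\rangle$ and $\langle z^2\rangle$ are unchanged.

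*Residuals.* For the leader, let $\Omega_t=\|x_1^t\|_\infty-\theta_t$ and $\omega_t=\min\{\Omega_t,\theta_t\}$, with $\Omega_0=\omega_0=0$. Overshoots and quantization residuals in round $t$ are at most $\Omega_t$. Hence

$$\|m_1^t\|_\infty\le\max\{\theta_t,\Omega_t\}\le\|m_1^{t-1}\|_\infty+\|g_1^t\|_\infty-\omega_t,$$

which gives $\langle\omega_t\rangle\le\Delta$. Each round $s\ge1$ starts at most $k$ cycles, so averages of nonnegative functions of such $s$ are bounded by time averages.

Suppose $\Omega_u\le\theta_u$ for both $u\in\{s,t\}$. Then we repeat B.1 with $\omega_s+\omega_t$ in place of $\gamma$. The inequality $\theta_t\le\omega_s+Ma+|z|$ controls the event $\theta_t>MR^3$ as before.

Otherwise $\omega_u=\theta_u$ for some round $u\in\{s,t\}$ with $u\ge1$, and $|r|\le a=a(\omega_u+\Delta)/(\theta_u+\Delta)$. This has the form of (6), with $(\omega_u,\theta_u)$ in place of $(2\chi,\theta_t)$. Averaging (7) for both choices of $u$ completes the proof. ∎

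## Appendix C: Optimality

**Lemma 3.** *Suppose the gradients in (1) are $g^t=\nu^t+\xi^t$, where the noise is Gaussian and $\nu^t$ is a function of $\mathcal V_{t-1}$. Then every mask code satisfies*

$$\mathbb E\left[\frac{2^{-\sum_t(|U_t|+\ell_t)}}{Q^T(\nu)}\right]\le1.$$

*Proof.* Replace the leader's selection by a guesser. Its view consists of the visible history and its own earlier guesses. In each round it tosses fair coins until they spell an admissible message followed by a separator codeword, and it fails if they never do. The decoded mask is then used in (1), whether or not it is the top-$k$ set.

The guesser chooses which entries to reveal using only revealed entries and independent coins. By induction, given its view, the unrevealed noise entries are independent $\mathcal N(0,\sigma^2)$.

Call round $t$ *consistent* if $|x_{i_tj}^t|>\tau_t$ holds exactly for $j\in S_t$. Given the view, consistency of earlier rounds imposes a separate constraint on the unfinished cycle of each pair $(i,j)$. Completed cycles are fully visible, and their factors cancel in $Q^t(\nu)/Q^{t-1}(\nu)$. So, given the view, the new guess and earlier consistency, round $t$ is consistent with probability exactly $Q^t(\nu)/Q^{t-1}(\nu)$. Induction gives

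$$\mathbb E\bigl[\mathbf 1\{\text{no failure, all rounds consistent}\}/Q^T(\nu)\bigr]\le1.$$

Given all the noise, the guesser reproduces the true run with probability $2^{-\sum_t(|U_t|+\ell_t)}$. The true run is consistent, so restricting the expectation to this event proves the lemma. ∎

### C.1 Proof of Theorem 2

Given the past, the leader's entries are independent Gaussians with variance $\sigma^2$. The gap between its $k$-th and $(k+1)$-th magnitudes is therefore below $y\sigma$ with probability at most $d^2y$. Since
$$\ell_t=O\bigl(1+\log_+(\sigma/\text{gap})+\log(1+\theta_t/\sigma)\bigr),$$
Lemma 1(a) gives $\langle\ell_t\rangle=O(\Lambda)$.

Let $P$ be the true law of the gradients. Let $\hat P$ be the law in which their conditional means are $\hat\mu^t$, a function of $\mathcal V_{t-1}$. By Lemma 1(c) and boundedness of the means,

$$\mathrm{KL}(P\|\hat P)=\frac{\log e}{2\sigma^2}\,\mathbb E\sum_t\|\mu^t-\hat\mu^t\|_2^2=o(T).$$

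For positive $F$, Jensen's inequality gives $\mathbb E_P\log F\le\mathrm{KL}(P\|\hat P)+\log\mathbb E_{\hat P}F$. Take $F$ to be the variable in Lemma 3 with $\nu=\hat\mu$, and minimize over codes. This yields

$$\frac{\mathbb E[-\log Q^T(\hat\mu)]}{kT}\le H_T+O(\Lambda/k)+o(1).\tag{8}$$

Finally, $\prod_{i,j}\bar Q_{ij}^T\ge|\Gamma|^{-nd\lceil T/B\rceil}Q^T(\hat\mu)$, and $nd\lceil T/B\rceil\log|\Gamma|=o(T)$. Substituting into (3) proves the theorem. ∎

### C.2 Proof of Theorem 3

Rescale so that $\sigma=1$. The number $Q^T(\hat\mu)$ is a product of probabilities, one for each client $i\le n$ and each cycle. For a transmission $(t,j)$, let $K$ be the factor belonging to its cycle and to client $i_t$. Dropping the other factors in (8) gives

$$H_T\ge\langle-\log K\rangle-O(\Lambda/k)-o(1).\tag{9}$$

*One cycle.* Let $b\le a/2$ be a positive multiple of $n$. The event defining $K$ requires, for some sign $\epsilon$, that $\epsilon Y_t>\tau_t$ and $\epsilon Y_{t-r}\le\tau_{t-r}$ for $r=n,2n,\dots,b$. Condition on the last $b$ increments of $Y$. Then $\epsilon Y_t$ must lie in $(\tau_t,\tau_t+I]$, where

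$$I=\Bigl[\min_{r=n,2n,\dots,b}\bigl(\tau_{t-r}-\tau_t+Mr+W_r\bigr)\Bigr]_+$$

and $W_r$ is $\epsilon$ times the sum of the last $r$ auxiliary noise terms. Let $v_b(t)$ be the expectation of $I$ over $W$, and put $v_b(t)=0$ unless $b<t\le T$. The conditional density of $Y_t$ is at most $(\pi a)^{-1/2}$, so

$$K\le2v_b(t)/\sqrt a.\tag{10}$$

*Averaging over time.* Let $Z_u=Mu+W'_u-\tau_u$, where $W'$ is an independent standard Gaussian walk. For $b<t\le T$, we have $v_b(t)=\mathbb E_{W'}[Z_t-\max_rZ_{t-r}]_+$. Along $u,u+n,\dots,u+b$, each such positive part is at most the increment of the running maximum started at $u$. Therefore

$$\sum_{r=n,2n,\dots,b}v_b(u+r)\le2\sqrt b+\max_{r=0,n,\dots,b}(Mr+\tau_u-\tau_{u+r})\le2\sqrt b+Mb+\tau_u,\tag{11}$$

where indices beyond $T$ are omitted. When we sum over $u$, each $t>b$ is counted $b/n$ times. Since $\tau_u\le\theta_u$, we get $\langle v_b\rangle\le C\Theta/b$ for $b\le R$.

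Define $\Psi_t=\frac R\Theta\sum_b(b/R)^2v_b(t)$, where the sum runs over $b=n,2n,4n,\dots$ up to $R$. Then $\langle\Psi_t\rangle\le C$.

*Combining scales.* Put $\kappa=\max\{1,R/a\}$ and $D'=R^{3/2}/\Theta$, so that $(D-1)/2\le D'\le R$. If $a\ge2n$, apply (10) with a scale $b$ between $\min\{a,R\}/4$ and $\min\{a,R\}/2$. If $a<2n$, use $KD'\le R\le2n\kappa$. In both cases,

$$KD'\le C\kappa^{5/2}(1+\Psi_t).\tag{12}$$

The variable $\kappa$ takes finitely many values in $[1,R]$. Lemma 2(b) and Jensen's inequality thus give $\langle-\log K\rangle\ge\log D'-O(\log(2n/\alpha))$. Together with (9) and $H_T\ge0$, this proves the theorem. ∎

## Appendix D: Proof of Theorem 4

Rescale so that $\sigma=1$, and flip signs so that the leader's means are all $+M$. Here limits are taken as $T\to\infty$, then $B\to\infty$, then $R\to\infty$. Constants may depend on $M$. Assumption 3 holds with $\alpha=1$, and $\hat\mu=\mu$ for the leader.

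Suppose $d$ nonnegative variables satisfy $\mathbb P(G_j>y)\le2e^{-y^2/2}$. The average of their $k$ largest is at most $y+\frac1k\sum_j(G_j-y)_+$. Taking $y=\sqrt{2\ln R}$ shows that its mean is $O(\sqrt{\log R})$.

Apply this to (4), which also holds with separators in place of thresholds and $\tau_0=0$. Both $|x_{1j}^t|-\tau_t$ and $(\tau_t-\tau_{t-1})_+$ then have mean $O(\sqrt{\log R})$. The total descent of $\tau$ is at most its total ascent, so

$$\langle\gamma\rangle\le\bigl\langle|x_{1j}^t|-\tau_t\bigr\rangle=O(\sqrt{\log R}),\qquad\bigl\langle|\tau_t-\tau_{t-1}|\bigr\rangle=O(\sqrt{\log R}).\tag{13}$$

**Upper bound.** The construction of $P^*$ needs only Kraft weights, so description lengths need not be integers. Give weight $\varepsilon$ to the original code for $a$. Give weight $1-\varepsilon$ to the distribution on integers proportional to $\exp(-M^2(a-\hat a)^2/(2R))$, whose normalizer is at most $1+\sqrt{2\pi R}/M$.

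With probability tending to one, $\gamma\le R^{1/4}$ and $\theta_t\le MR^3$. On this event, $M|a-\hat a|\le|z|+R^{1/4}+M$, and we use the Gaussian component together with $\langle z^2\rangle\le R$. Off this event we use the original code. Its excess over $\frac12\log R$ has bounded second moment by B.1, so that excess contributes $o(1)$.

The other parts of the description cost $o(1)$ per index. The total is at most $\frac12\log(2\pi eR/M^2)-\log(1-\varepsilon)+o(1)$. Now let $\varepsilon\to0$.

**Lower bound.** We sharpen C.2 in four steps, with $b=\lfloor R^{1/4}\rfloor$.

*Step 1: $a/R\to1$ in probability.* For $t\ge R$, at least $\varepsilon d$ coordinates are absent from the last $\lfloor(1-\varepsilon)R\rfloor$ masks. Their entries are backward gradient sums of at least that length, and have magnitude at most $\theta_t$.

By the strong law of large numbers, the probability that a given coordinate has any such sum below $(1-2\varepsilon)MR$ tends to zero. Markov's inequality gives $\Pr(\theta_t<(1-2\varepsilon)MR)\to0$. Since $Ma\ge\theta_t-|z|$, we get $\Pr(a<(1-3\varepsilon)R)\to0$ for every $\varepsilon>0$. The bound $\langle a\rangle\le R$ finishes the step.

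*Step 2: $\zeta=(\tau_t-Ma)/\sqrt{a-b}$ converges in law to $\mathcal N(0,1)$.* Sampling a cycle by the transmission that precedes it changes the sampling law by at most $d/(kT)$ in total variation. Under this sampling, the subsequent noise is exactly i.i.d. standard Gaussian.

By Step 1 and Kolmogorov's maximal inequality, $z$ differs from the sum of the first $\lfloor R\rfloor$ noise terms by $o(\sqrt R)$ in probability. The entry $x_{1j}^t=Ma+z$ is positive with probability tending to one, so (13) gives the claim.

*Step 3: $\langle v_b\mathbf 1\{t\le T-b\}\rangle\le M+o(1)$.* For $u\le T-b$, let $G_j$ be the largest absolute backward partial sum of the noise in coordinate $j$ over rounds $u+1,\dots,u+b$. For $j\in S_{u+b}$ and $0\le r\le b$,
$$\tau_{u+b}\le\tau_{u+r}+M(b-r)+G_j.$$
So the maximum in (11) is at most $Mb+\tau_u-\tau_{u+b}+\min_{j\in S_{u+b}}G_j$. The last term has mean $O(\sqrt{b\log R})$. Sum over $u$, telescope the separators, and divide by $bT$.

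*Step 4: the density.* Fix a small $\varepsilon>0$ and a large $A$. Let $\mathcal G$ be the event that
$$|a/R-1|\le\varepsilon,\qquad|\zeta|\le A,\qquad|\tau_t-\tau_{t-1}|\le R^{1/8},\qquad t\le T-b.$$

The negative sign contributes at most $e^{-M^2a/2}$ to $K$. Given the last $b$ increments, $Y_t$ is $\mathcal N(Ma+W_b,\,a-b)$. The standard normal density $\varphi$ is 1-Lipschitz, so on $\mathcal G$,

$$K\le e^{-M^2a/2}+\frac{\varphi(\zeta)\,v_b(t)}{\sqrt{a-b}}+\frac{\mathbb E_W[I(I+|W_b|)]}{a-b}.$$

On $\mathcal G$ we have $I\le R^{1/8}+M+|W_1|$, so the last term is $O(R^{-3/4})$. For large $R$, it follows that $K\le\varphi(\zeta)(v_b(t)+\varepsilon)/\sqrt{(1-2\varepsilon)R}$. Using $-\ln y\ge1-y$, we obtain on $\mathcal G$

$$-\log K\ge\frac12\log\frac{2\pi(1-2\varepsilon)R}{M^2}+(\log e)\Bigl(\frac{\zeta^2}2+1-\frac{v_b(t)+\varepsilon}M\Bigr).$$

By (12) and Lemma 2(b), the shortfall $(\frac12\log R+\log K)_+$ has bounded second moment. Its contribution off $\mathcal G$ is therefore $O(\Pr(\mathcal G^c)^{1/2})$.

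Take expectations, apply Steps 1–3 and (13), and then let $A\to\infty$ and $\varepsilon\to0$. This gives
$$\langle-\log K\rangle\ge\frac12\log\frac{2\pi eR}{M^2}-o(1).$$
Since $\Lambda/k\to0$, inequality (9) completes the proof. ∎
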